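\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal information mechanisms for vehicular parking games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the parking spot selection game of Kokolaki, Karaliopoulos and Stavrakakis, drivers either compete for scarce on-street spots or pay for a private lot. The game has been analyzed for three specific kinds of knowledge about the demand. We treat \emph{all information mechanisms and all Bayesian Nash equilibria}, with finitely many drivers and random demand and supply. We assume a common prior that is symmetric in the drivers and gives congestion a positive probability. The equilibrium social costs then fill an interval, whose ends we determine exactly. Announcing nothing attains the upper end. The lower end is attained by a \emph{square-root rule}: up to rounding and truncation, the number of drivers who are privately advised to compete is proportional to the geometric mean of demand and supply. Suppose that this rule saves, in total and relative to universal private parking, at least twice the cost difference between one failed and one successful attempt. Then an arbitrarily small perturbation of it has a \emph{unique equilibrium}, which determines the infimum of the \emph{price of anarchy} over all mechanisms. No broadcast about demand and supply improves on full disclosure by more than the cruising cost of one driver, whereas private advice can gain an amount proportional to the size of the system.
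\end{abstract}

\noindent\textbf{Keywords:} parking games, uncertainty, information design, unique equilibrium, price of anarchy

\section{Introduction}\label{sec:intro}

The operator of a shared resource often knows more about its load than the users who compete for it. Even when she can neither assign the resource nor change its price, she can choose what to tell them. This choice matters because news that helps one user find the resource also attracts that user's rivals.

Kokolaki, Karaliopoulos and Stavrakakis \cite{KKS12,KKS13} study this tension for urban parking. Each driver either heads for a private lot or tries the cheaper on-street spots, paying an additional cruising cost if she fails. Their main results describe the pure equilibria and their price of anarchy when the demand is known, and the symmetric equilibria when it is known, binomially distributed, or only bounded from above. These are three of the many things that drivers might know. Which costs can arise when the operator may send any messages, under any distribution of demand and supply? Which messages are best? Can their benefit be guaranteed when the operator does not select the equilibrium?

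We answer these questions for Bayesian drivers with a common prior. The prior is assumed to be symmetric in the drivers and to give congestion a positive probability. Our main result, Theorem~\ref{thm:main}, identifies the set of all equilibrium social costs as an explicit interval $[C_{min},C_{max}]$. Silence attains $C_{max}$, and a square-root rule for private advice attains $C_{min}$. If that rule saves more than a constant, which depends only on the cost parameters, then an arbitrarily small perturbation of it has a unique equilibrium. Without this condition, the operator can still guarantee $C_{min}$ up to the same constant.

Earlier work on games of this kind computes optimal messages by linear programming under favorable equilibrium selection \cite{YIF19,ZNX21}, or removes the selection problem by passing to a continuum of players \cite{KST25}. Our solution is explicit, and its uniqueness guarantee holds in the finite game and covers asymmetric mixed strategies. This is notable because the same game can have exponentially many equilibria under complete information \cite{KKS12}.

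Section~\ref{sec:game} sets up the model. Section~\ref{sec:public} treats broadcasts and corrects the mixed equilibrium formula of \cite{KKS12}. Section~\ref{sec:private} contains the main theorem and estimates the value of private advice, and Section~\ref{sec:results} gives examples. We compare with earlier research in Section~\ref{sec:related} and examine our assumptions in Section~\ref{sec:discussion}. The longer proofs are in the Appendix.

\section{The parking game with random demand and supply}\label{sec:game}

We keep the costs of \cite{KKS12} and normalize the on-street fee to one. Private parking costs $\beta$ and a failed attempt followed by private parking costs $\gamma$, where $1<\beta<\gamma$. The \emph{cruising cost} is $\delta=\gamma-\beta$.

\begin{definition}
A \emph{parking game} consists of:
\begin{itemize}
\item a set $\{1,\dots,N\}$ of potential drivers;
\item a finitely supported common prior on the state $(S,R)$, where $S$ is the set of active drivers, $n=|S|$ is the demand, and the integer $R\ge0$ is the number of on-street spots;
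\item two actions for each active driver: $private$, which costs $\beta$, and $public$, which costs $w_{pub}(k)=\gamma-(\gamma-1)\min(1,R/k)$ when $k$ drivers take it.
\end{itemize}
The prior is \emph{symmetric} if, given $(n,R)$, all sets $S$ of size $n$ are equally likely.
\end{definition}

The complete information game of \cite{KKS12} has fixed $R$ and $n=N$. Their Bayesian game has fixed $R$ and drivers who are active independently with probability $p_{act}$. Both priors are symmetric.

\begin{definition}
An \emph{information mechanism} is a commonly known random rule that, given $(S,R)$, assigns each driver a message from a finite set. An active driver knows that she is active and sees only her own message. Her strategy gives a probability of playing $public$ for each message. An \emph{equilibrium} is a Bayesian Nash equilibrium of the resulting game. A \emph{broadcast} sends everybody the same message, whose distribution depends only on $(n,R)$.
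\end{definition}

Two extreme broadcasts are \emph{silence} and \emph{full disclosure} of $(n,R)$. We identify strategies that differ only on messages of probability zero.

As in \cite{KKS12}, let $\sigma_0=R(\gamma-1)/\delta$, which is now a random variable. We call the event $n>\sigma_0$ \emph{congestion}. If it has probability zero, then $public$ is weakly dominant.

It is convenient to measure savings relative to private parking, in units of $\delta$. Each of $k\ge1$ competing drivers saves
\[
g(k)=\frac{\beta-w_{pub}(k)}{\delta}=\frac{\gamma-1}{\delta}\min\Big(1,\frac Rk\Big)-1 .
\]
We set $g(0)=g(1)$ and $\Delta(k)=g(k)-g(k+1)\ge0$. Thus $\Delta(k)=\sigma_0/(k(k+1))$ for $k\ge\max(R,1)$, and $\Delta(k)=0$ otherwise. For $0\le x\le n$ define
\[
u(x)=x\,g(x),\qquad h(x)=(n-x)\,g(x+1).
\]
When $x$ drivers compete, $u(x)$ is their total saving, and $h(x)$ sums what each of the others would gain by joining them. All these functions depend on $(n,R)$, which we suppress. For $R\le x\le n$,
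\begin{equation}\label{eq:uh}
u(x)=\sigma_0-x,\qquad h(x)=\frac{\sigma_0(n+1)}{x+1}-\sigma_0-n+x .
\end{equation}

Let $B\subseteq S$ be the set of drivers who compete, let $Y=|B|$, and let $\bar n=\E n$. The expected social cost is
\[
C=\beta\bar n-\delta V,\qquad\text{where } V=\E u(Y).
\]
A central planner would send $\min(n,R)$ drivers to the street, at cost $C_{opt}=\beta\bar n-(\beta-1)\E\min(n,R)$. The \emph{price of anarchy} of a mechanism is its largest equilibrium cost divided by $C_{opt}$. We write $z^+=\max(z,0)$.

\section{Public knowledge of demand and supply}\label{sec:public}

We begin with constraints that hold whatever the drivers know.

\begin{lemma}\label{lem:basic}
For every prior and every mechanism, each equilibrium satisfies
\[
\E h(Y)\le0\qquad\text{and}\qquad V\ge(\E u(n))^+ .
\]
\end{lemma}

\begin{proof}
Driver $i$ saves $\E[\one_{i\in B}\,g(Y)]$. This is nonnegative, since she could always play $private$. Always playing $public$ would add $\E[\one_{i\in S\setminus B}\,g(Y+1)]$, which must be nonpositive. Summing over $i$ gives $V\ge0$ and $\E h(Y)\le0$. Since $g$ is non-increasing, $u(x)+h(x)\ge n\,g(n)=u(n)$ for $0\le x\le n$. Hence $V\ge\E[u(Y)+h(Y)]\ge\E u(n)$.
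\end{proof}

\textbf{Existence and efficiency:} For a broadcast with message $M$, put
\[
V_M=\E\big[(\E[u(n)\mid M])^+\big].
\]

\begin{theorem}\label{thm:public}
Let the prior be symmetric. Under any broadcast $M$:
\begin{itemize}
\item[(a)] a symmetric equilibrium exists, and every symmetric equilibrium has $V=V_M$;
\item[(b)] every equilibrium, symmetric or not, has $V_M\le V\le V_M+1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:public}.
\end{proof}

By Jensen's inequality, garbling a broadcast cannot increase $V_M$. Full disclosure therefore has the smallest price of anarchy among broadcasts. Moreover, no equilibrium of any broadcast costs more than $\delta$ below the \emph{worst} equilibrium under full disclosure. The constant in (b) is sharp. If $n=N$ and $R\ge1$ are fixed and $\sigma_0<N$ is an integer, then $V_M=0$, while the pure equilibria with $\sigma_0-1$ competitors have $V=1$.

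\textbf{Computation:} Consider silence with fixed $R\ge1$ and $\E u(n)<0$. By Appendix~\ref{app:public}, a symmetric equilibrium competes with a probability $p\in(0,1)$ for which $\E u(Y)=0$, where $Y$ is binomial with parameters $(n,p)$ given $n$. This equation reads
\begin{equation}\label{eq:p}
p\,\bar n=\sigma_0\Big(1-\frac{\E(R-Y)^+}{R}\Big).
\end{equation}
Since $Y=0$ has positive probability, $p<\sigma_0/\bar n$. The values $\sigma_0/N$ and $\sigma_0/(Np_{act})$ in Theorems~3.2 and~4.1 of \cite{KKS12} omit the last term of \eqref{eq:p}. They are good approximations when spots rarely stay empty, but they are not exact. For example, $n=N=3$, $R=1$ and $\sigma_0=2$ give $p=(3-\sqrt3)/2$ rather than $2/3$.

\section{Private knowledge of demand and supply}\label{sec:private}

Throughout this section we assume that congestion has positive probability.

\subsection{The square-root rule}

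\begin{definition}
A \emph{quota policy} draws a quota $X\in\{0,\dots,n\}$ from a distribution that depends on $(n,R)$. It then picks a uniformly random set $A\subseteq S$ of size $X$, and advises $public$ to the drivers in $A$ and $private$ to the rest. A driver is \emph{obedient} if she always follows the advice.
\end{definition}

Under a symmetric prior, every driver $i$ satisfies
\begin{equation}\label{eq:sym}
\Pr(i\in A\mid n,R,X)=\frac XN,\qquad \Pr(i\in S\setminus A\mid n,R,X)=\frac{n-X}{N}.
\end{equation}
Obedience is therefore an equilibrium if and only if $\E u(X)\ge0$ and $\E h(X)\le0$.

\textbf{Computation:} For $t\in[0,1]$, define the quota
\begin{equation}\label{eq:rule}
x_t=\min\Big\{n,\ \max\Big\{R,\ \Big\lfloor\sqrt{t\,\sigma_0(n+1)+\tfrac14}-\tfrac12\Big\rfloor\Big\}\Big\}.
\end{equation}
The floor is the largest integer $k\ge0$ with $k(k+1)\le t\sigma_0(n+1)$. Thus $x_t$ is a right-continuous step function of $t$, and we write $x_{t-}$ for its left limit.

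\begin{lemma}\label{lem:lagr}
In every state and for every $t\in[0,1]$, the quota $x_t$ maximizes $(1-t)u-th$ over $\{0,\dots,n\}$. So does $x_{t-}$ if $t>0$. Moreover, $\E h(x_{1-})=\E h(x_1)<0$.
\end{lemma}

\begin{proof}
Consider the step from $k-1$ to $k$. If $k\le\min(n,R)$, then $u$ increases by $g(1)>0$ and $h$ decreases by $g(k)+(n-k)\Delta(k)>0$. If $R<k\le n$, then by \eqref{eq:uh} the function $(1-t)u-th$ changes by
\[
\frac{t\,\sigma_0(n+1)}{k(k+1)}-1 .
\]
This is non-increasing in $k$, and is nonnegative exactly when $k(k+1)\le t\sigma_0(n+1)$. Hence $x_t$ is a maximizer. The claim for $x_{t-}$ follows by continuity of the objective in $t$.

In particular, $x_1$ and $x_{1-}$ minimize $h$. The minimum is at most $h(n)=0$, and under congestion it is at most $h(n-1)=g(n)<0$.
\end{proof}

Let $t^*$ be the smallest $t$ with $\E h(x_t)\le0$. By Lemma~\ref{lem:lagr}, it exists and $t^*<1$. The \emph{square-root rule} is the following quota $X^*$.
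\begin{itemize}
\item If $t^*=0$, then $X^*=x_0=\min(n,R)$.
\item If $t^*>0$, then $\E h(x_{t^*-})>0\ge\E h(x_{t^*})$. An independent coin chooses between $x_{t^*-}$ and $x_{t^*}$, with the bias that makes $\E h(X^*)=0$.
\end{itemize}
Put
\[
V^*=\E u(X^*),\qquad C_{min}=\beta\bar n-\delta V^*,\qquad C_{max}=\beta\bar n-\delta(\E u(n))^+ .
\]
These quantities depend on the prior only through the distribution of $(n,R)$.

\begin{lemma}\label{lem:opt}
Every random $Y\in\{0,\dots,n\}$ with $\E h(Y)\le0$ satisfies $\E u(Y)\le V^*$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lagr} and $t^*\E h(X^*)=0$ give
\[
(1-t^*)\E u(Y)\le\E[(1-t^*)u(Y)-t^*h(Y)]\le\E[(1-t^*)u(X^*)-t^*h(X^*)]=(1-t^*)V^*. \qedhere
\]
\end{proof}

\subsection{Equilibrium costs over all mechanisms}

\textbf{Uniqueness:} A quota policy may have equilibria in which the advice is ignored, or is followed by some drivers only. The next proposition measures the incentive to abandon such behavior.

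Fix any strategy profile. Let $\alpha_1$ and $\alpha_0$ be the probabilities of disobeying the advice $public$ and $private$, respectively, averaged over the $N$ drivers. Let $\rho$ be the sum, over the drivers, of the expected saving that each would gain by switching unilaterally to obedience.

\begin{proposition}\label{prop:regret}
Let the prior be symmetric, and let the quota satisfy $X\ge\min(n,R)$. Then every strategy profile satisfies
\begin{equation}\label{eq:regret}
\rho\ \ge\ \alpha_1\,\E\big[u(X)-2X\Delta(X)\big]-\alpha_0\,\E h(X).
\end{equation}
In particular, if $\E u(X)>2\,\E[X\Delta(X)]$ and $\E h(X)<0$, then obedience is the unique equilibrium.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the prior be symmetric, with $\Pr(n>\sigma_0)>0$.
\begin{itemize}
\item[(a)] The set of social costs of all equilibria of all mechanisms is exactly $[C_{min},C_{max}]$. The symmetric equilibria under silence attain $C_{max}$. Obedience to the square-root rule attains $C_{min}$.
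\item[(b)] Suppose that $\beta\bar n-C_{min}\ge2(\gamma-1)$. Then for every $\varepsilon>0$ there is a quota policy that has a unique equilibrium, of cost at most $C_{min}+\varepsilon$.
\item[(c)] In all cases, some mechanism has all its equilibrium costs below $C_{min}+2(\gamma-1)$.
\end{itemize}
If the prior is not symmetric, all equilibrium costs still lie in $[C_{min},C_{max}]$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:opt}, every equilibrium has $(\E u(n))^+\le V\le V^*$. This does not use symmetry, so it proves the last assertion.

(a) By Theorem~\ref{thm:public}, silence has a symmetric equilibrium, and each such equilibrium has $V=(\E u(n))^+$. In particular $V^*\ge0$. Since also $\E h(X^*)\le0$, obedience to $X^*$ is an equilibrium. Every intermediate cost is obtained by choosing between these two mechanisms with a coin whose outcome is announced.

(b) Let $X^\eta$ equal $x_1$ with probability $\eta>0$, and $X^*$ otherwise. Then $X^\eta\ge\min(n,R)$, and $\E h(X^\eta)\le\eta\,\E h(x_1)<0$ by Lemma~\ref{lem:lagr}. Also $\E u(X^\eta)\to V^*$ as $\eta\to0$. The product $x\Delta(x)$ vanishes unless $x\ge\max(R,1)$. For such $x\le N$,
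\[
x\Delta(x)=\frac{\gamma-1}{\delta}\cdot\frac{R}{x+1}\le\frac{\gamma-1}{\delta}\cdot\frac{N}{N+1}.
\]
The hypothesis says that $V^*\ge2(\gamma-1)/\delta$. Hence $\E u(X^\eta)>2\,\E[X^\eta\Delta(X^\eta)]$ for all small $\eta$, and Proposition~\ref{prop:regret} applies.

(c) If the hypothesis of (b) holds, use (b). Otherwise, every equilibrium of every mechanism costs at most $\beta\bar n<C_{min}+2(\gamma-1)$.
\end{proof}

Some condition is necessary in (b). Suppose that $n=N$ and $R\ge1$ are fixed and that $\sigma_0<N$ is an integer. Then $V^*\ge1$. Under any mechanism, however, the drivers can ignore their messages and play the symmetric equilibrium, which has $V=0$. Thus the additive term in (c) cannot in general be smaller than $\delta$.

\subsection{The value of private advice}

\textbf{Efficiency:} Theorem~\ref{thm:main} has the following immediate consequence.

\begin{corollary}\label{cor:poa}
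For a symmetric prior, the largest price of anarchy over all mechanisms is $C_{max}/C_{opt}$. If $\beta\bar n-C_{min}\ge2(\gamma-1)$, its infimum over all mechanisms is $C_{min}/C_{opt}$.
\end{corollary}

Since $\min(n,R)$ is the only maximizer of $u$, we have $C_{min}=C_{opt}$ exactly when $\E[(n-R)^+g(R+1)]\le0$. In general, $V^*$ is controlled by a single measure of mismatch between demand and supply. Let
\[
n'=\max(n,R),\qquad \nu=\E n'+1,\qquad \bar\sigma=\E\sigma_0,\qquad
\Lambda=\bar\sigma\nu-\Big(\E\sqrt{\sigma_0(n'+1)}\Big)^2 .
\]
The Cauchy--Schwarz inequality gives $\Lambda\ge0$. For fixed $R$ we have $\Lambda=\sigma_0\Var\sqrt{n'+1}$.

\begin{proposition}\label{prop:value}
For every prior,
\[
V^*\le\widehat V:=1+\tfrac12\Big(\bar\sigma-\nu+\sqrt{(\nu-\bar\sigma)^2+4\Lambda}\Big).
\]
Suppose in addition that, in every state, $n\ge R\ge1$ and the number
\[
\xi=\frac{(\bar\sigma+1-\widehat V)\sqrt{\sigma_0(n+1)}}{\E\sqrt{\sigma_0(n+1)}}-1
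\]
satisfies $R\le\xi\le\min\{n,\sqrt{\sigma_0(n+1)}-2\}$. Then $V^*\ge\widehat V-1$.
\end{proposition}

The proof is in Appendix~\ref{app:value}, together with those of the two corollaries below. The first corollary covers the Bayesian game of \cite{KKS12} when $Np_{act}>\sigma_0$. It shows that no mechanism can help much there.

\begin{corollary}\label{cor:indep}
Let $R\ge1$ be fixed, let the drivers be active independently with possibly different probabilities, and let $\bar n>\sigma_0$. Then every equilibrium of every mechanism satisfies
\[
\beta\bar n-\delta\Big(1+\min\Big\{\sqrt{\sigma_0},\ \frac{\sigma_0}{\bar n+1-\sigma_0}\Big\}\Big)\le C\le\beta\bar n .
\]
\end{corollary}

The second corollary shows that the picture changes when the load fluctuates on the scale of the whole system.

\begin{corollary}\label{cor:scale}
Fix a distribution of $(n,R)$ with $R\ge1$ and $n\ge\sigma_0$ in every state. Multiply $N$, $n$ and $R$ by a positive integer $L$, and take the corresponding symmetric prior. Then every equilibrium of every broadcast has $V\le1$. As $L\to\infty$:
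\begin{itemize}
\item if $n/R$ is constant, then $V^*=O(1)$;
\item otherwise $V^*=\Theta(L)$, so Theorem~\ref{thm:main}(b) applies for all large $L$.
\end{itemize}
\end{corollary}

\section{Numerical results}\label{sec:results}

We take $N=500$, $\beta=5$ and $\gamma=7$, as in the examples of \cite{KKS12}. Then $\delta=2$ and $\sigma_0=3R$. Each row of Table~\ref{tab} describes a symmetric prior with two equally likely values of $(n,R)$.

\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\hline
Values of $(n,R)$ & Quotas $X^*$ & Silence & Full disclosure & $C_{min}$ & $C_{opt}$\\
\hline
$(150,50)$; $(500,50)$ & $91$ or $92$; $167$ & $1625$ & $1625$ & $1583.9$ & $1425$\\
$(100,50)$; $(500,50)$ & $72$ or $73$; $163$ & $1500$ & $1450$ & $1435.4$ & $1300$\\
$(500,10)$; $(500,90)$ & $55$; $165$ or $166$ & $2500$ & $2500$ & $2420.8$ & $2300$\\
\hline
\end{tabular}
\caption{Expected social costs. The two broadcast columns refer to the worst equilibrium. No equilibrium of any broadcast is more than $2$ below the full disclosure column.}\label{tab}
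\end{table}

\textbf{Impact of private advice:} The square-root rule removes about $21\%$, $10\%$ and $40\%$ of the excess cost that remains under full disclosure. Its savings exceed $2(\gamma-1)=12$ in all three rows, so they can be approached with a unique equilibrium. In each row $\widehat V$ differs from $V^*$ by less than $0.01$. By comparison, independent arrivals with $R=50$ and $p_{act}=0.7$ confine all equilibria of all mechanisms to the interval $[1746.5,1750]$, by Corollary~\ref{cor:indep}.

\textbf{When less is more:} In the first row, full disclosure draws about $150$ competitors in both states. The square-root rule sends about $92$ on quiet days and $167$ on busy days. Most advice to stay away is issued on busy days, so a driver who receives it infers that the street is probably overcrowded. A small excess of competitors on those days thus supports a much larger reduction on quiet days. Withholding information helps here because different drivers hear different things. By Theorem~\ref{thm:public}, hiding the same information from everybody cannot save more than $\delta$.

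\section{Related work}\label{sec:related}

The game and the threshold $\sigma_0$ are due to Kokolaki et al.\ \cite{KKS12,KKS13}, who build on the resource selection games of Ashlagi et al.\ \cite{AMT06}. Under complete information it is a monotone participation game. Anderson and Engers \cite{AE07} describe the Nash equilibria of such games, including the asymmetric ones.

Our operator is a sender in the sense of Kamenica and Gentzkow \cite{KG11}. The reduction of arbitrary messages to obedient advice is due to Bergemann and Morris \cite{BM16}, and Das et al.\ \cite{DKM17} show by examples that such advice can reduce congestion. Yang et al.\ \cite{YIF19} and Zhou et al.\ \cite{ZNX21} give polynomial algorithms for optimal public and private signals with finitely many players and a bounded number of resources. They allow more general costs than we do. However, their number of players is known, and their designer selects the equilibrium. Theorem~\ref{thm:main} solves the design problem explicitly for parking costs and random demand, and part (b) dispenses with equilibrium selection.

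Griesbach et al.\ \cite{GHKK23} study public signals about the demand in nonatomic networks with affine costs. They prove that full disclosure is always optimal exactly on series-parallel graphs. Theorem~\ref{thm:public} is an analogue for the finite parking game, with a sharp bound on what asymmetric equilibria can add.

The closest work to Theorem~\ref{thm:main}(b) is by Koessler et al.\ \cite{KST25}. For nonatomic games with a concave potential, they implement outcomes or total payoffs in all equilibria by direct recommendations, and they solve a two-state entry game as an example. As the example after Theorem~\ref{thm:main} shows, this conclusion can fail with finitely many drivers. Our proof starts from the classical idea of adding the equilibrium inequalities of two profiles \cite{Rosen65}. In a finite game this leaves an error, because each driver affects the load. Lemma~\ref{lem:point} bounds that error by a multiple of the disobedience itself, which is what yields exact uniqueness. For finite binary-action games with strategic complements, Morris et al.\ \cite{MOT24} solve the design problem under adversarial selection with different techniques. Parking decisions are strategic substitutes.

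\section{Conclusions - Discussion}\label{sec:discussion}

For symmetric priors under which congestion can occur, we have determined every social cost that information can produce in the parking game. Silence yields the highest cost, full disclosure is the best broadcast up to one cruising cost, and the square-root rule yields the lowest cost. We close with the role of our assumptions.

\textbf{Drivers' rationality:} The guarantee of Theorem~\ref{thm:main}(b) does not require drivers to compute an equilibrium. Suppose that the policy is used daily, with independent states. Conditionally on the past, \eqref{eq:regret} applies to each day's strategies. If every driver has sublinear expected regret against obedience, the expected frequency of disobedience therefore tends to zero. We do rely on a common prior. The less-is-more effect reported in \cite{KKS12} concerns drivers who guard against the worst possible demand, and such drivers are outside our model.

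\textbf{Symmetry and small savings:} For priors that are not symmetric, we prove that $[C_{min},C_{max}]$ contains all equilibrium costs, but not that its ends are attained. For symmetric priors with $\beta\bar n-C_{min}<2(\gamma-1)$, we determine the best worst-case cost only within $2(\gamma-1)$. The exact answers in these two cases remain open, as does the case of several on-street zones.

\appendix

\section{Proof of Theorem~\ref{thm:public}}\label{app:public}

Given the message, the prior remains symmetric and the drivers play the game under silence. It thus suffices to treat silence and then average over messages.

Let driver $i$ compete with probability $p_i$ when active. We represent her choice by a coin $\chi_i$ that is independent of the state and of the other coins, so that $B=\{i\in S:\chi_i=1\}$. Put
\[
U_i=\E\big[\one_{i\in S}\,g(1+|B\setminus\{i\}|)\big].
\]
Then $V=\sum_ip_iU_i$. The profile is an equilibrium if and only if $p_i>0$ implies $U_i\ge0$ and $p_i<1$ implies $U_i\le0$.

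(a) If all $p_i$ equal $p$, then all $U_i$ equal a continuous non-increasing function $U(p)$, with $NU(1)=\E u(n)$. An equilibrium is given by $p=1$ if $U(1)\ge0$, by $p=0$ if $U(0)\le0$, and by a root of $U$ otherwise. In a symmetric equilibrium with $p=1$ we have $V=\E u(n)\ge0$. In one with $p<1$ we have $V=NpU(p)=0$ and $\E u(n)\le NU(p)\le0$. In both cases $V=(\E u(n))^+$.

(b) The lower bound is Lemma~\ref{lem:basic}. If all $p_i=1$, then $V=\E u(n)$. Otherwise choose $j$ with $p_j<1$, so that $U_j\le0$. We show that $V\le1$.

Fix $i\ne j$, and let $Z=|B\setminus\{i,j\}|$ and $K_i=\E[\one_{i,j\in S}\,\Delta(1+Z)]\ge0$. Then
\[
U_i=\E[\one_{i\in S}\,g(1+Z)]-p_jK_i,\qquad U_j=\E[\one_{j\in S}\,g(1+Z)]-p_iK_i .
\]
The two expectations are equal, because exchanging $i$ and $j$ in $S$ preserves the prior and does not change $Z$. Hence $U_i=U_j+(p_i-p_j)K_i\le(1-p_j)K_i$. On the event that $i\in B$ and $j\in S\setminus B$, we have $Y=1+Z$. Therefore
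\[
V\le\sum_{i\ne j}p_i(1-p_j)K_i=\sum_{i\ne j}\E\big[\one_{i\in B}\,\one_{j\in S\setminus B}\,\Delta(Y)\big]=\E\big[\one_{j\in S\setminus B}\,Y\Delta(Y)\big].
\]
For every $x$ we have $x\Delta(x)\le1+g(x+1)$. Indeed, both sides equal $\sigma_0/(x+1)$ when $x\ge\max(R,1)$. Otherwise the left side is zero and the right side is nonnegative. It follows that
\[
V\le\Pr(j\in S\setminus B)+(1-p_j)U_j\le1. \tag*{\qed}
\]

\section{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

We first compare two sets of competitors in a single state.

\begin{lemma}\label{lem:point}
Let $A,B\subseteq S$ have sizes $x$ and $y$, with $x\ge\min(n,R)$. Put $d_1=|A\setminus B|$ and $d_0=|B\setminus A|$. Then
\[
Q:=d_1\,[g(x)-g(y+1)]+d_0\,[g(y)-g(x+1)]\le2d_1\Delta(x).
\]
\end{lemma}

\begin{proof}
If $R=0$, then $g$ is constant and $Q=0$. Assume that $R\ge1$.

Suppose first that $y<R$, so that $g(y)=g(y+1)=g(R)$. If $x<R$, then $A=S$. Hence $d_0=0$, $g(x)=g(R)$ and $Q=0$. If $x\ge R$, then $d_0<d_1$, and
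\[
Q=d_0\,[g(R)-g(x+1)]-d_1\,[g(R)-g(x)]\le d_1\Delta(x).
\]

Suppose now that $y\ge R$. Then $n\ge R$, so also $x\ge R$. With $e=y-x$,
\[
\frac{Q}{\sigma_0}=\frac{d_1}{x}\cdot\frac{1+e}{y+1}+\frac{d_0}{y}\cdot\frac{1-e}{x+1}.
\]
Let $c=|A\cap B|$. Then $d_1/x=1-c/x$ and $d_0/y=1-c/y$, so $d_0/y-d_1/x=ce/(xy)$. Since $e$ is an integer, $e(1-e)\le0$. Replacing $d_0/y$ by $d_1/x$ therefore cannot decrease the right side. Using also $e(1+e)\ge0$, we obtain
\[
\frac{Q}{\sigma_0}\le\frac{d_1}{x}\Big(\frac{1+e}{y+1}+\frac{1-e}{x+1}\Big)
=\frac{d_1}{x}\Big(\frac{2}{x+1}-\frac{e(1+e)}{(x+1)(y+1)}\Big)\le\frac{2d_1}{x(x+1)} . \qedhere
\]
\end{proof}

Now let $A$ be the set of drivers advised to compete, and let $B$ be the set of those who do. Put $D_1=|A\setminus B|$ and $D_0=|B\setminus A|$. By switching to obedience, a driver in $A\setminus B$ gains $g(Y+1)$, and a driver in $B\setminus A$ gives up $g(Y)$. Thus
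\begin{align*}
\rho&=\E\big[D_1\,g(Y+1)-D_0\,g(Y)\big]\\
&=\E\big[D_1\,g(X)-D_0\,g(X+1)-Q\big]\\
&\ge\E\big[D_1\,(g(X)-2\Delta(X))\big]-\E\big[D_0\,g(X+1)\big],
\end{align*}
where the last step is Lemma~\ref{lem:point}. An active driver's probability of disobeying depends only on her identity and her advice. By \eqref{eq:sym},
\[
\E[D_1\mid n,R,X]=\alpha_1X,\qquad \E[D_0\mid n,R,X]=\alpha_0(n-X).
\]
Substituting these identities proves \eqref{eq:regret}.

Under the two strict inequalities of the proposition, obedience is an equilibrium, since $\E u(X)>0$ and $\E h(X)<0$. Every equilibrium has $\rho\le0$, and \eqref{eq:regret} then forces $\alpha_1=\alpha_0=0$. \qed

\section{Proofs of Proposition~\ref{prop:value} and its corollaries}\label{app:value}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $X'=\max(X^*,R)$. In every state,
\[
u(X^*)\le\sigma_0-X',\qquad h(X^*)=\frac{\sigma_0(n'+1)}{X'+1}-\sigma_0-n'+X'.
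\]
For $n\ge R$ this is \eqref{eq:uh}. For $n<R$ we have $X^*=n$ and $X'=n'=R$. Then $u(n)\le u(R)=\sigma_0-R$, and both sides of the second relation vanish.

Put $y=\E X'+1$, so that $V^*\le\bar\sigma+1-y$. By the Cauchy--Schwarz inequality,
\[
0\ge\E h(X^*)\ge\frac{\big(\E\sqrt{\sigma_0(n'+1)}\big)^2}{y}-\bar\sigma-\nu+y=\frac{(\bar\sigma-y)(\nu-y)-\Lambda}{y}.
\]
Hence $y$ is at least the smaller root of the numerator, which is $y_0=\bar\sigma+1-\widehat V$. This gives $V^*\le\widehat V$.

For the second assertion, extend $h$ to real arguments by \eqref{eq:uh}. We have $\E\xi+1=y_0$, and $\xi+1$ is proportional to $\sqrt{\sigma_0(n+1)}$. The Cauchy--Schwarz step is therefore an equality for $\xi$, and $\E h(\xi)=0$. The extension of $h$ decreases on $[0,\sqrt{\sigma_0(n+1)}-1]$. So $X=\lceil\xi\rceil$ satisfies $R\le X\le n$ and $\E h(X)\le0$. Lemma~\ref{lem:opt} yields $V^*\ge\bar\sigma-\E\xi-1=\widehat V-1$.
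\end{proof}

For the corollaries, note that if $\nu>\bar\sigma$, then $z=\widehat V-1$ is nonnegative and solves $z(z+\nu-\bar\sigma)=\Lambda$. In that case
\begin{equation}\label{eq:simple}
V^*\le1+\min\Big\{\sqrt\Lambda,\ \frac{\Lambda}{\nu-\bar\sigma}\Big\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
Since $\bar n>\sigma_0>R$, we have $|n'-\bar n|\le|n-\bar n|$. Independence gives $\Var n\le\bar n$. Hence
\[
\Var\sqrt{n'+1}\le\E\big(\sqrt{n'+1}-\sqrt{\bar n+1}\big)^2\le\frac{\E(n'-\bar n)^2}{\bar n+1}\le1 .
\]
Thus $\Lambda\le\sigma_0$, and also $\nu\ge\bar n+1$. Combine \eqref{eq:simple} with the last assertion of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
In every state $u(n)\le0$. So $V_M=0$ for every broadcast, and Theorem~\ref{thm:public} gives $V\le1$.

Suppose that $n=r\sigma_0$ for a constant $r$. Since congestion has positive probability, $r>1$. At every scale,
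\[
\Lambda\le\bar\sigma(\bar n+1)-\big(\E\sqrt{\sigma_0n}\big)^2=\bar\sigma,\qquad \nu-\bar\sigma>(r-1)\bar\sigma .
\]
By \eqref{eq:simple}, $V^*\le1+1/(r-1)$.

Otherwise, choose two values of the unscaled pair $(n,R)$, with probabilities $\pi_1,\pi_2>0$, at which $n/\sigma_0$ equals $r_1$ and $r_2$ with $1\le r_1<r_2$. Fix $a>1$ such that $a(r_1-1)<r_2-1$. Define $\zeta=\sigma_0-\eta a/\pi_1$ at the first value, $\zeta=\sigma_0+\eta/\pi_2$ at the second, and $\zeta=\sigma_0$ elsewhere. For small $\eta>0$ we have $R<\zeta\le n$, and
\[
\E[\sigma_0-\zeta]=\eta(a-1)>0,\qquad
\E\Big[(n-\zeta)\Big(\frac{\sigma_0}{\zeta}-1\Big)\Big]=\eta\big(a(r_1-1)-(r_2-1)\big)+O(\eta^2)<0 .
\]
Fix such an $\eta$, and use the quota $X=\lfloor L\zeta\rfloor$ at scale $L$. Then $\E u(X)/L$ and $\E h(X)/L$ converge to these two expectations. Lemma~\ref{lem:opt} gives $V^*\ge\eta(a-1)L/2$ for all large $L$. The bound $V^*=O(L)$ holds because $u$ never exceeds the scaled value of $\sigma_0$.
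\end{proof}

\end{document}
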